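\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gc}{\textsc{gc}}
\newcommand{\gen}[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newenvironment{proof}{\noindent\emph{Proof.}}{\hspace*{\fill}$\Diamond$\medskip}
\newenvironment{example}{\medskip\noindent\emph{Example.}}{\hspace{0.5em}$\Diamond$\medskip}

\title{Solving Constraints in Groups of Symmetries without Abelian Composition Factors or with Regular Constituents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To prune a search space by symmetry, one has to find elements with a prescribed behaviour in a permutation group given by generators. We study the case where each point has at most $k\geq 2$ allowed images. Boy de la Tour and Echenim proved that in elementary Abelian $p$-groups this problem is polynomial for $k=p=2$ and NP-complete otherwise. We show that for $k=2$ it is polynomial in all permutation groups without Abelian composition factors, whatever their action. The proof uses the classification of finite simple groups. The result is optimal among restrictions on composition factors, since admitting one cyclic factor, or taking $k\geq3$, makes the problem NP-complete. We also consider the groups whose transitive constituents are regular, as is the case for Abelian groups. For every class of regular constituents and every $k$, we prove that the problem is polynomial or NP-complete according to an explicit condition on normal subgroups. This second dichotomy contains that of Boy de la Tour and Echenim.
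\end{abstract}
keywords: symmetries, permutation groups, complexity

\section{Introduction}

The symmetries of a combinatorial problem form a permutation group, and generators for this group are often easy to obtain. A solver, however, needs a symmetry that does something specific, such as sending certain variables into certain sets. Boy de la Tour and Echenim \cite{BE} isolated this task as the group constraint problem \gc: given a permutation group and a set of allowed images for each point, find an element of the group that respects these sets. They classified its complexity in elementary Abelian $p$-groups. With at most $k\geq2$ allowed images per point, it reduces to linear algebra if $k=p=2$ and is NP-complete in the other cases. They also remarked that actual groups of symmetries are unlikely to be of this kind.

Related problems have been studied in two other settings. For the full automorphism group of a graph, Lubiw \cite{Lubiw} proved NP-completeness. Klav\'{\i}k, Knop and Zeman \cite{KKZ} solve the case $k=2$ for such groups by 2-SAT, and ask for which permutation groups arbitrary lists can be handled. For a fixed finite group, Feder and Vardi \cite{FV} solve systems of coset constraints, and Feder \cite{Feder} determines which constraints may be added to them. There all subgroups are available, so that one element of order greater than 2 suffices to make two-element lists hard. The general dichotomy theorems for constraint satisfaction \cite{Bul11,Bul17,Zhuk} also concern a fixed finite domain. They do not cover groups with unbounded orbits, given by generators.

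Our first result is that the problem with $k=2$ is polynomial in every permutation group without Abelian composition factors (Theorem~\ref{thm-anab}). Neither the orbits nor the composition factors need be bounded, and the action is arbitrary. It follows that, if the composition factors are restricted to any non-empty class of simple groups, \gc\ is polynomial when $k=2$ and the class has no cyclic member, and NP-complete otherwise (Theorem~\ref{thm-comp}). Thus the solvable groups, which are the easy ones for many permutation group algorithms \cite{Luks82}, are here on the hard side.

Our second result concerns groups whose transitive constituents are regular. This property of Abelian groups is the starting point of \cite{BE}. We classify the problem for every class of regular constituents and every $k\geq2$ (Theorem~\ref{thm-reg}), and recover the dichotomy of \cite{BE} as a special case. Among the new polynomial cases are regular constituents $\mathrm{SL}_2(5)$ with $k=2$, and regular constituents $\Sym(m)$, $m\geq5$, with no bound on $k$.

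Section~\ref{sec-def} fixes the notation and states the results that we quote. In Section~\ref{sec-red} the solutions for $k=2$ are confined to an Abelian subgroup, and in Section~\ref{sec-struct} we examine how this subgroup can lie in a group without Abelian composition factors. The algorithms are given in Section~\ref{sec-solve} and the matching hardness results in Section~\ref{sec-npc}.

\section{Definitions}\label{sec-def}

All groups are finite and act on the right. For $G\leq\Sym(A)$ and $B\subseteq A$, we write $G_{(B)}$ and $G_{\{B\}}$ for the pointwise and setwise stabilizers of $B$, and $G|_B$ for the restriction to $B$ when $B$ is invariant. The restrictions of $G$ to its orbits are its \emph{transitive constituents}. A subgroup of a direct product is \emph{subdirect} if it projects onto each factor. The derived subgroup of $N$ is $N'$. A \emph{base} is a sequence of points with trivial pointwise stabilizer; it is \emph{irredundant} if each point is moved by the stabilizer of the previous ones.

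\begin{definition}[\cite{BE}]
An instance of \gc\ consists of a set $A$ of size $n$, generators of a group $G\leq\Sym(A)$, and a constraint $\C:A\to2^A$. A permutation $g$ \emph{satisfies} $\C$ if $a^g\in\C(a)$ for all $a\in A$. A \emph{solution} is an element of $G$ that satisfies $\C$. We call $\C$ a \emph{$k$-constraint} if $|\C(a)|\leq k$ for all $a$.
\end{definition}

Our algorithms return a solution when there is one, and our hardness results concern the decision problem, which is in NP. Restrictions on $G$ are understood as promises. Since $gt$ satisfies $\C$ iff $g$ satisfies $a\mapsto\C(a)^{t^{-1}}$, a search in a coset $Nt$ is an instance of \gc\ with group $N$. We call this a \emph{shift} by $t$.

A group is \emph{anabelian} if it has no Abelian composition factor. Such a group is perfect, and the property passes to normal subgroups, quotients and subdirect products. A normal subgroup $K$ of $G$ is \emph{prime} if $G/K$ has a unique minimal normal subgroup and this subgroup is non-Abelian. In an anabelian group, every maximal normal subgroup is prime. The following property is classical.

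\begin{lemma}\label{lem-prime}
If a prime normal subgroup $K$ contains an intersection of normal subgroups, then it contains one of them.
\end{lemma}
\begin{proof}
If the normal subgroups $X,Y$ are not contained in $K$, their images contain the minimal normal subgroup of $G/K$. This subgroup is perfect, so it lies in the image of $[X,Y]\leq X\cap Y$.
\end{proof}

We use the following published results. A \emph{subset action} is the action of $\Alt(m)$ on the $\ell$-subsets of $\{1,\dots,m\}$, with $1\leq\ell<m/2$.
\begin{itemize}
\item[(F1)] A non-Abelian simple group $S$ has even order, and $\Out(S)$ is solvable (the Feit--Thompson theorem and Schreier's conjecture, the latter a consequence of the classification).
\item[(F2)] (O'Nan--Scott \cite{LPS}.) A primitive group $P$ with a non-Abelian minimal normal subgroup is contained in some $H\wr\Sym(q)$, $q\geq1$, in product action on $\Delta^q$, where for a non-Abelian simple group $S$ either
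\begin{itemize}
\item[(a)] $H=S^\ell.(\Out(S)\times\Sym(\ell))$, with $\ell\geq2$, acts on the set $\Delta$ of cosets of the diagonal of $S^\ell$, or
\item[(b)] $H\leq\Sym(\Delta)$ is almost simple with socle $S$, and $S^q$ is the unique minimal normal subgroup of $P$.
\end{itemize}
Twisted wreath products lie in the holomorph of $S^q$, so they fall under (a) with $\ell=2$.
\item[(F3)] In a primitive action of degree $d$ of a non-Abelian simple group, other than a subset action, every irredundant base has fewer than $5\log_2d$ points \cite[Theorem 1.1]{KRD}.
\item[(F4)] In a primitive action of $\Alt(m)$, $m\geq9$, other than a subset action, a non-trivial element fixes at most a third of the points \cite[Theorem 1]{BG}.
\item[(F5)] An automorphism of a non-Abelian simple group inverts at most $4/15$ of its elements \cite{Potter}; see also \cite[Lemma 2.2]{BG}.
\item[(F6)] The Hamming graph on $\Delta^q$ has automorphism group $\Sym(\Delta)\wr\Sym(q)$. The Johnson graph on the $\ell$-subsets of an $m$-set, $\ell<m/2$, has automorphism group $\Sym(m)$ \cite[Chapter 9]{BCN}.
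\end{itemize}

The following can be computed in deterministic polynomial time from generators: orders, membership, orbits, maximal block systems, pointwise stabilizers, elements with prescribed images, normal closures and intersections of normal subgroups \cite{Seress}; a chief series and the centralizers of its factors \cite{KL}; and the intersection of a group with a coset of an Abelian group \cite{Luks82,Luks93}. Generating sets can be kept of size $O(n^2)$. By (F1), the maximal normal subgroups of an anabelian group are the centralizers of the simple factors of a chief series, so they can be computed as well.

\section{Constraints with two elements}\label{sec-red}

We first describe the permutations that satisfy a 2-constraint, without regard to the group.

\begin{lemma}\label{lem-cycles}
Given a 2-constraint $\C$, one can in polynomial time either find that no permutation satisfies it, or compute a permutation $s$ and disjoint cycles $c_1,\dots,c_r$ such that the permutations satisfying $\C$ are
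\begin{equation}\label{eq-form}
c_1^{e_1}\cdots c_r^{e_r}s,\qquad e_1,\dots,e_r\in\{0,1\}.
\end{equation}
\end{lemma}
\begin{proof}
Find one satisfying permutation $s$ by bipartite matching. After a shift by $s$, each $\C(a)$ has the form $\{a,f(a)\}$. A permutation satisfies this constraint iff its non-trivial cycles are cycles of the function $f$, and the cycles of a function are disjoint.
\end{proof}

The group may force relations between the exponents $e_i$. We eliminate those that involve only one or two of them.

\begin{definition}
An instance is \emph{reduced} if it is given with an Abelian subgroup $L\leq G$ and proper subgroups $L_1,\dots,L_r$ of $L$ such that:
\begin{itemize}
\item[\rm(R1)] each $L/L_i$ is cyclic, $L_iL_j=L$ for $i\neq j$, and each point moved by $L$ is fixed by some $L_i$;
\item[\rm(R2)] all solutions lie in $L$ and, for each $i$, in two known cosets of $L_i$;
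\item[\rm(R3)] $G$ is the normal closure of $L$ in $G$, and $G$ has no fixed point.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem-reduce}
An instance with a 2-constraint can in polynomial time be either solved or transformed into an equivalent reduced instance with a 2-constraint. The new group is a subnormal subgroup of $G$, with its fixed points deleted.
\end{lemma}
\begin{proof}
We maintain a permutation $s$ and non-trivial permutations $c_1,\dots,c_r$ with disjoint supports, such that every solution has the form (\ref{eq-form}). They are initially given by Lemma~\ref{lem-cycles}. If $r=0$, we test $s$. Otherwise let $D=\gen{c_1}\times\dots\times\gen{c_r}$ and compute $G\cap Ds$. If it is empty there is no solution. If not, it equals $Lt$, where $L=G\cap D$ and $t\in G$.

Call an assignment of values in $\{0,1\}$ to one or two of the $e_i$ \emph{feasible} if some element of the coset $Lts^{-1}\subseteq D$ has the corresponding components $c_i^{e_i}$. If a value of $e_i$ is infeasible, we give $e_i$ the other value, absorb $c_i^{e_i}$ into $s$ and delete $c_i$. Suppose next that an assignment to $e_i,e_j$ is infeasible. A coset in $\gen{c_i}\times\gen{c_j}$ that contains three of $1,c_i,c_j,c_ic_j$ contains the fourth. Hence there are two distinct assignments $(\epsilon,\epsilon')$ and $(\eta,\eta')$ that include all feasible ones. We replace $s$ by $c_i^\epsilon c_j^{\epsilon'}s$, and replace $c_i,c_j$ by the single permutation $c_i^{\eta-\epsilon}c_j^{\eta'-\epsilon'}$. In both cases $r$ decreases, and we start again.

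When all these assignments are feasible, $L$ projects onto each $\gen{c_i}$ and onto each $\gen{c_i}\times\gen{c_j}$. Let $L_i$ be the kernel of the projection onto $\gen{c_i}$. Then (R1) holds, and (R2) holds after a shift by $t$. Now replace $G$ by the normal closure of $L$, repeatedly, until nothing changes. Finally check the constraint on the fixed points of $G$ and delete them.
\end{proof}

Consider a reduced instance. By a \emph{block} we mean a member of an $L$-invariant partition of an $L$-invariant subset of $A$. Points count as blocks. Suppose that $L$ moves a block $B$. For $a\in B$ we have $L_{(\{a\})}\leq L_{\{B\}}\neq L$, so $B$ is fixed by some $L_i$. This $i$ is unique because $L_iL_j=L$, and we call it the \emph{type} of $B$. The same inclusion shows that all points of $B$ have type $i$. Consequently:
\begin{quote}
$L_i$ fixes every block of type $i$ pointwise, and two moved blocks that meet have the same type.
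\end{quote}

Let $\Lambda$ be a partition as above. Since $L$ is Abelian, it preserves the set of blocks of each type. For $l\in L$, let $l_{[i]}$ be the permutation of $\Lambda$ that acts as $l$ on the blocks of type $i$ and fixes the others. Then $l$ acts on $\Lambda$ as the product of the $l_{[i]}$.

\begin{lemma}\label{lem-graph}
Each $l_{[i]}$ is an automorphism of every $L$-invariant graph on $\Lambda$.
\end{lemma}
\begin{proof}
It suffices to show that on any two blocks $l_{[i]}$ agrees with an element of $L$. We can take $l$ or $1$, unless one block has type $i$ and the other has type $j\neq i$. In that case write $l=uv$ with $u\in L_i$ and $v\in L_j$, and take $v$.
\end{proof}

\begin{example}
In $\Alt(7)$, let $\C(a)=\{a,a^c\}$ with $c=(1\,2\,3)(4\,5\,6)$. Then $L=\gen{(1\,2\,3),(4\,5\,6)}$ and there are two types. Now let $\Alt(7)^2$ permute the rows and columns of a $7\times7$ grid. In a reduced instance for this group, $L$ moves both rows and columns. Every moved row meets every moved column, so there is only one type and at most two solutions.
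\end{example}

\section{From types to normal subgroups}\label{sec-struct}

The grid illustrates the main point of this section. If two simple quotients of an anabelian group act on the same orbit, then one binary choice determines the image of a solution in both. We prove this first. We then treat groups with a single simple quotient, and show that either this quotient offers few choices or the group is a wreath product.

\subsection{Fixed points in diagonal actions}

We need a strict form of a bound of Burness and Guralnick \cite[Proposition 2.3]{BG}. The calculation is close to theirs.

\begin{lemma}\label{lem-fpr}
In case (a) of (F2), an element $x$ of prime order $p$ of $H\wr\Sym(q)$ fixes a proportion less than $1/(p+1)$ of the points.
\end{lemma}
\begin{proof}
If $x$ has a $p$-cycle on the coordinates, the proportion is at most $|\Delta|^{1-p}\leq60^{1-p}$. Otherwise $x$ has order $p$ on some coordinate, so we may assume that $q=1$. We may also assume that $x$ has a fixed point, and after conjugation that $x=(\alpha,\pi)\in\Aut(S)\times\Sym(\ell)$. With a suitable convention for $\pi$, the coset of $(t_1,\dots,t_\ell)\in S^\ell$ is fixed iff $t_j^\alpha t_{j^\pi}^{-1}$ is independent of $j$.

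Suppose that $\pi$ has a cycle $(1\,2\,\dots\,p)$. If $p\geq3$, then $t_1,t_2$ determine $t_3,\dots,t_p$, and the proportion is at most $60^{2-p}<1/(p+1)$. If $p=2$, then $\alpha$ inverts $t_2^{-1}t_1$, and the proportion is at most $4/15<1/3$ by (F5).

Suppose that $\pi=1$. Then $\alpha$ fixes $t_2^{-1}t_1$, so the proportion is at most $1/\nu$, where $\nu=|S:C_S(\alpha)|$. The almost simple group $X=\gen{\mathrm{Inn}(S),\alpha}$ acts faithfully on the $\nu$ conjugates of $\alpha$. In this action $\alpha$ has a fixed point and a $p$-cycle, so $\nu\geq p+1$. If $\nu=p+1$, the stabilizer $C_X(\alpha)$ centralizes a $p$-cycle on the other $p$ points and therefore equals $\gen\alpha$. Then $X$ is sharply 2-transitive and has a non-trivial Abelian normal subgroup, a contradiction.
\end{proof}

\subsection{Maximal normal subgroups}

In the rest of this section the instance is reduced and $G$ is anabelian. Let $M$ be a maximal normal subgroup of $G$. By (R3), $L\not\leq M$.

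\begin{definition}
$M$ is \emph{attached} to the $G$-orbit $O$ if $G_{(O)}\leq M$. It is \emph{controlled} by $i$ if $L_i\leq M$.
\end{definition}

Since $L_iL_j=L$, at most one $i$ controls $M$. Let $R_M$ be the intersection of the normal subgroups of $G$ that are not contained in $M$. By Lemma~\ref{lem-prime}, $R_M\not\leq M$. The same lemma, applied in $R_M$, gives a least normal subgroup of $R_M$ not contained in $M$. This subgroup is invariant under conjugation by $G$, so it equals $R_M$. Hence every proper normal subgroup of $R_M$ lies in $M$.

\begin{lemma}\label{lem-hidden}
If $M$ is attached to $O$ and transitive on $O$, then $M$ is controlled by some $i$. Moreover, in each $R_M$-orbit contained in $O$, more than half of the points have type $i$.
\end{lemma}
\begin{proof}
Write $R=R_M$, let $B\subseteq O$ be an $R$-orbit, and let $P=G_{\{B\}}$. By the uniqueness of the controlling index, it suffices to find an $i$ with $L_i\leq M$ that is the type of more than half of $B$.

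As $R\not\leq G_{(O)}$ and $R$ is normal, $|B|>1$. Choose a $P$-invariant partition $\Lambda$ of $B$, with at least two blocks, on which $P$ is primitive. Let $Y$ be the kernel of this action. Since $R\leq P$, we have $P/(P\cap M)\cong G/M$. Since $R$ is transitive on $\Lambda$, the subgroup $Y\cap R$ is proper in $R$ and so lies in $M$. Lemma~\ref{lem-prime}, applied in $P$, gives $Y\leq M$.

If $L$ moves $B$, then all of $B$ has one type $i$, and $L_i\leq Y\leq M$. So assume that $L\leq P$, and denote images in $P/Y$ by bars. The group $P\cap M$ is transitive on $B$, because $M$ is transitive on $O$. Its image $\bar M$ is thus a non-trivial normal subgroup of $\bar P$, with $\bar P/\bar M\cong G/M$ and $\bar L\not\leq\bar M$. The normal subgroup $\bar R$ is non-trivial and anabelian, so (F2) applies to $\bar P$, with $\Lambda=\Delta^q$.

\emph{Case (a).} By (R1), $\bar L$ induces a cyclic group on each of its orbits. If $\bar L$ had a subgroup $\Z_p^2$, every block would be fixed by one of its $p+1$ subgroups of order $p$, contrary to Lemma~\ref{lem-fpr}. So $\bar L$ is cyclic, and the subgroups $\bar L_j$ have pairwise coprime indices in it. A non-trivial Sylow subgroup of $\bar L$ therefore lies in all the $\bar L_j$ but at most one, and the blocks that it moves have a single type. By Lemma~\ref{lem-fpr}, these blocks form more than two thirds of $\Lambda$. Hence this type $i$ is the same for all Sylow subgroups. All moved blocks then have type $i$, and $L_i\leq Y\leq M$.

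\emph{Case (b).} Here $S^q\leq\bar M$, and $(\bar P\cap H^q)/S^q$ is solvable by (F1). Since $\bar P/\bar M$ is non-Abelian simple, $\bar P\cap H^q\leq\bar M$. So some $l\in L$ permutes the coordinates non-trivially. By Lemma~\ref{lem-graph} and (F6), each $l_{[i]}$ belongs to $\Sym(\Delta)\wr\Sym(q)$, and one of them must permute the coordinates non-trivially. Such a permutation fixes a proportion at most $1/|\Delta|\leq1/5$ of $\Lambda$. For this $i$, at least four fifths of the blocks therefore have type $i$. The elements of $L_i$ fix these blocks, so they do not move the coordinates, and $L_i\leq M$.
\end{proof}

\begin{lemma}\label{lem-tie}
Two distinct maximal normal subgroups $M_1,M_2$ attached to the same orbit $O$ are controlled by the same index.
\end{lemma}
\begin{proof}
If $M_j$ is intransitive on $O$, then by maximality it is the kernel of the action of $G$ on the $M_j$-orbits in $O$. So $L$ moves at least one of these orbits, and if all the moved ones have type $i$, then $i$ controls $M_j$.

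Suppose that both subgroups are intransitive on $O$. Since $M_1M_2=G$, every $M_1$-orbit in $O$ meets every $M_2$-orbit in $O$. All the moved ones therefore have the same type.

Suppose that only $M_1$ is transitive, and let $i$ be given by Lemma~\ref{lem-hidden}. Since $R_{M_1}\leq M_2$, every $M_2$-orbit in $O$ contains a point of type $i$. So the moved ones have type $i$.

If both are transitive, Lemma~\ref{lem-hidden} gives two controlling indices. Each is the type of more than half of $O$, so they are equal.
\end{proof}

\subsection{A single simple quotient}\label{sec-single}

Assume now that $M$ is the only maximal normal subgroup of $G$, and that it is not controlled. Then $M$ is attached to every orbit, and by Lemma~\ref{lem-hidden} it is transitive on none. The simple group $T=G/M$ thus acts without fixed points on the set $\Omega$ of $M$-orbits. Let $d\geq5$ be the length of a shortest $T$-orbit. We say that $G$ is \emph{alternating} if $d\geq10$ and every $T$-orbit has length $d$, with $T$ acting on it as $\Alt(d)$. This can be tested from the orbit lengths and $|T|$.

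\begin{lemma}\label{lem-list}
If $G$ is not alternating, one can list in polynomial time at most $d^6$ cosets of $M$ that contain all solutions.
\end{lemma}
\begin{proof}
If $|T|\leq d^6$, we list all the cosets, so assume that $|T|>d^6$. Choose a point $a_B$ in each $B\in\Omega$. Call an element of $T$ \emph{admissible} if it maps each $B$ to a block that meets $\C(a_B)$. Solutions have admissible images, and admissible elements give at most two images to each $B$. From a base of length $b$ for $T$ on $\Omega$, we can thus list the at most $2^b$ admissible elements in time $2^bn^{O(1)}$. Note that a base on a quotient of a $T$-orbit lifts to a base of the same length in $\Omega$.

Take a primitive quotient of a shortest orbit. If it is not a subset action, (F3) gives a base of length less than $5\log_2d$, and we are done. Otherwise $T\cong\Alt(m)$ with $m\leq d$. We have $m\geq10$, because $m!/2\leq m^6$ for $m\leq9$. Since $G$ is not alternating, some $T$-orbit $\Omega_0$ is not the natural action.

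We claim that a point stabilizer of $T$ on $\Omega_0$ preserves no $\ell$-subset of $\{1,\dots,m\}$ with $2\leq\ell<m/2$. Otherwise $\Omega_0$ has a quotient on which $T$ acts as on the $\ell$-subsets. At least two types occur on this quotient, since $M$ is not controlled. By Lemma~\ref{lem-graph} and (F6), there are then non-trivial $x,y\in\Sym(m)$ that move no common $\ell$-subset. Choose $u\neq u^x$ and $v\neq v^y$. Some $\ell$-subset contains exactly one of $u,u^x$ and exactly one of $v,v^y$. It is moved by both $x$ and $y$, and this contradiction proves the claim.

Let $\Lambda$ be a primitive quotient of $\Omega_0$. By the claim, it is either the natural action or not a subset action. In the second case we apply (F3) and (F4) to $\Lambda$. In the first case, each block of $\Lambda$ contains several members of $\Omega_0$, and its stabilizer $\Alt(m-1)$ permutes them transitively. By the claim again, a primitive quotient of this action is not a subset action, and we apply (F3) and (F4) to it. In both cases we obtain a base for $T$ of length at most $1+5\log_2n$, and a non-trivial element of $T$ fixes at most a third of $\Omega_0$.

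It follows, as in Plotkin's bound, that at most four elements are admissible. Indeed, among five admissible elements, at least four of the ten pairs agree at each member of $\Omega_0$, so some pair agrees on at least $2/5$ of $\Omega_0$.

The algorithm need not know which case occurs. It tries these constructions on every orbit and uses the shortest base found.
\end{proof}

If $G$ is alternating, the actions of $T$ on its orbits are all equivalent. Uniting the corresponding $M$-orbits gives a computable partition $A=A_1\uplus\dots\uplus A_d$, on which $G$ acts as $\Alt(d)$ with kernel $M$.

\begin{lemma}\label{lem-wreath}
If $G$ is alternating, then $M=M|_{A_1}\times\dots\times M|_{A_d}$, and $G_{\{A_j\}}$ induces exactly $M|_{A_j}$ on $A_j$.
\end{lemma}
\begin{proof}
Let $N_j=G_{(A_j)}$. Some $A_j$ is moved by $L$. If its type is $i$, then $L_i\leq N_j$, whereas $L_i\not\leq M$. Now $N_j$ is normal in $G_{\{A_j\}}$, and $G_{\{A_j\}}/M\cong\Alt(d-1)$ is simple. Hence $G_{\{A_j\}}=MN_j$. By conjugation this holds for all $j$, which proves the second assertion.

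Suppose that a maximal normal subgroup $M_0$ of $M$ contains $M\cap N_j$ and $M\cap N_l$, where $j\neq l$. As $[M,N_j]\leq M\cap N_j$, the group $N_j$ normalizes $M_0$ and centralizes $M/M_0$. The same holds for $N_l$. Two point stabilizers generate $\Alt(d)$, so $G=\gen{M,N_j,N_l}$ and $M_0$ is normal in $G$. The normal subgroup $C_G(M/M_0)$ is proper, because $M/M_0$ is non-Abelian, and it is not contained in $M$. This contradicts the uniqueness of $M$.

By Lemma~\ref{lem-prime}, no maximal normal subgroup of $M$ therefore contains both $M_{(A_j)}$ and $M_{(A\setminus A_j)}$. So $M$ is the product of these two groups for each $j$, and the first assertion follows.
\end{proof}

\section{Solving constraints}\label{sec-solve}

\subsection{Anabelian groups}

The \emph{height} $h(G)$ of an anabelian group is the least length of a normal series whose factors are direct products of simple groups. It does not increase on passing to normal subgroups or quotients. Let $G^*$ be the intersection of the maximal normal subgroups of $G\neq1$. It is contained in the first proper term of any such series, so $h(G^*)<h(G)$. We recall the proof of a known bound.

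\begin{lemma}\label{lem-height}
An anabelian group $G$ of degree $n$ has height at most $\log_2n$.
\end{lemma}
\begin{proof}
Assume that $G\neq1$ and let $S_1\times\dots\times S_r$ be its socle, which has trivial centralizer. The kernel of the action of $G$ on the $S_j$ is anabelian. By (F1) it is solvable modulo the socle, so it equals the socle. The quotient by the socle thus has degree $r$. By (F1) again, $G$ contains $\Z_2^r$, which forces $r\leq n/2$ (see \cite[Section 4.3]{BE}). We conclude by induction.
\end{proof}

The algorithm recurses on orbits and blocks, in the manner introduced by Luks \cite{Luks82}.

\begin{theorem}\label{thm-anab}
The problem \gc\ restricted to 2-constraints and anabelian groups can be solved in deterministic polynomial time.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem-reduce}, and may then assume that the instance is reduced. Form the bipartite graph that joins each maximal normal subgroup to the orbits to which it is attached. By Lemma~\ref{lem-prime}, each of these subgroups is attached to at least one orbit. We distinguish four cases.

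\emph{1. The graph is disconnected.} Let $B$ be the union of the orbits in one component. By Lemma~\ref{lem-prime}, no maximal normal subgroup contains both $G_{(B)}$ and $G_{(A\setminus B)}$. Hence $G=G|_B\times G|_{A\setminus B}$, and we solve the two parts recursively.

\emph{2. One index $i$ controls all maximal normal subgroups.} Then $L_i\leq G^*$, so by (R2) the solutions lie in two known cosets of $G^*$. We search each recursively.

If neither case applies, Lemma~\ref{lem-tie} shows that there is only one maximal normal subgroup $M$, and that it is not controlled. This is the situation of Section~\ref{sec-single}.

\emph{3. $G$ is not alternating.} We search recursively the at most $d^6$ cosets of $M=G^*$ given by Lemma~\ref{lem-list}.

\emph{4. $G$ is alternating.} For all $j,l$, choose $t_{jl}\in G$ mapping $A_j$ to $A_l$. By Lemma~\ref{lem-wreath}, the elements of $G$ are obtained by choosing an even permutation $\pi$ of $\{1,\dots,d\}$ and then, independently for each $j$, a bijection in $M|_{A_j}\,t_{j,j^\pi}$ from $A_j$ to $A_{j^\pi}$. The constraint on one point of $A_j$ leaves at most two values $l$ for $j^\pi$. For each of them, we search recursively for a bijection in $M|_{A_j}\,t_{jl}$ that satisfies $\C$ on $A_j$. After a shift, this is an instance with group $M|_{A_j}$. The successful values define a 2-constraint on $\{1,\dots,d\}$, and it remains to find an even $\pi$ that satisfies it. In the notation of Lemma~\ref{lem-cycles}, such a $\pi$ exists iff one of $s,c_1s,\dots,c_rs$ is even.

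All the groups encountered are anabelian, and each call takes polynomial time apart from its recursive calls. To count the calls, let $w$ be the length of a longest orbit and give an instance the weight
\[\mu=n\,w^6\,2^{h(G)}.\]
Lemma~\ref{lem-reduce} increases none of $n,w,h(G)$. In each case, the weights of the recursive calls add up to at most $\mu$. In case 1, the points are shared between two calls. In case 2, there are two calls of smaller height. In case 3, there are at most $d^6$ calls, with orbits of length at most $w/d$. In case 4, there are at most $2d$ calls, on $n/d$ points and with orbits of length at most $w/d$. By Lemma~\ref{lem-height}, the recursion tree therefore has at most $n^8$ leaves. Each step decreases $n+h(G)$, so its depth is $O(n)$.
\end{proof}

If $N$ is a given anabelian normal subgroup of an arbitrary group $G$, we may search its cosets one by one, in time polynomial in the input size and $|G:N|$. This covers, for instance, all actions of the row and column symmetries $\Sym(m)\times\Sym(m')$ with $m,m'\geq5$.

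\subsection{Regular constituents and 2-constraints}

Let $\HH$ be a class of groups. We write $\gc(\HH)$ for the restriction of \gc\ to groups whose non-trivial transitive constituents are regular and isomorphic to members of $\HH$. Fixed points can be checked and discarded. Let $H_1,\dots,H_q$ be the remaining constituents and $F=H_1\times\dots\times H_q$, which is the super-space of \cite{BE}. Let $V_j$ be the set of elements of $H_j$ that satisfy $\C$ on the $j$th orbit. By regularity $|H_j|\leq n$, and $|V_j|\leq k$ for a $k$-constraint. The task is to find an element of
\[G\cap X,\qquad\text{where } X=V_1\times\dots\times V_q.\]
Conversely, any subdirect $G\leq F$ and any sets $V_j\subseteq H_j$ of size at most $k$ arise from a $k$-constraint: let each $H_j$ act on itself and put $\C(a)=aV_j$ for $a\in H_j$.

\begin{definition}
The class $\HH$ is \emph{linearizable} if $N/N'$ has exponent at most 2 for every normal subgroup $N$ of every subdirect product of members of $\HH$, repetitions being allowed.
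\end{definition}

\begin{example}
Suppose that in each member of $\HH$ the squares generate an anabelian subgroup. This holds for elementary Abelian 2-groups, for anabelian groups, and for $\Sym(m)$ with $m\geq5$. The squares of $N$ then generate a subdirect product of anabelian groups. It is perfect and so lies in $N'$. Hence $\HH$ is linearizable. The class $\{\mathrm{SL}_2(5)\}$ is linearizable too. Indeed, if $Z$ is the product of the centres, then $Z$ has exponent 2 and $N/(N\cap Z)$ is perfect, so that $N=N'(N\cap Z)$.
\end{example}

If each $V_j$ has one or two elements, $X$ is an affine space over $\mathbb{F}_2$. The $j$th coordinate of $x+y+z$ is the element that occurs an odd number of times among $x_j,y_j,z_j$. This is the minority operation, and the non-empty subsets closed under it are the affine subspaces \cite{Schaefer}.

\begin{lemma}\label{lem-affine}
Let $\HH$ be linearizable and $|V_j|\leq2$ for all $j$. For every subdirect $W\leq F$ and every $t\in F$, the set $X\cap Wt$ is empty or an affine subspace of $X$.
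\end{lemma}
\begin{proof}
Let $x,y,z\in X\cap Wt$, and put $g=yx^{-1}$ and $h=zx^{-1}$, which belong to $W$. For each $j$ we have $g_j=1$, $h_j=1$ or $g_j=h_j$. Define $u\in F$ by $u_j=g_j$ if $g_j\neq1$, and $u_j=h_j$ otherwise. The group $\gen{W,u}$ is subdirect, and the $W$-conjugates of $u$ generate a normal subgroup $N$ of it. By hypothesis $u^2\in N'$, so
\[u^2=\prod_s[\alpha_s(u),\beta_s(u)],\]
where each $\alpha_s(\xi)$ and $\beta_s(\xi)$ is a product of conjugates of $\xi^{\pm1}$ by fixed elements of $W$. Let $c=\prod_s[\alpha_s(g),\beta_s(h)]\in W$. Then $c_j=1$ if $g_j=1$ or $h_j=1$, and $c_j=g_jh_j$ if $g_j=h_j$. Therefore $x+y+z=ghc^{-1}x\in Wt$.
\end{proof}

\begin{theorem}\label{thm-lin}
If $\HH$ is linearizable, then $\gc(\HH)$ restricted to 2-constraints can be solved in polynomial time.
\end{theorem}
\begin{proof}
We may assume that $X\neq\emptyset$. Let $W_j$ be the group of elements of $F$ that agree with some element of $G$ on the first $j$ coordinates. Then $W_0=F$, $W_q=G$, each $W_j$ is subdirect, and $|W_{j-1}:W_j|\leq|H_j|\leq n$. We compute affine bases of the sets $X_j=X\cap W_j$ in turn, and stop if one of them is empty.

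By Lemma~\ref{lem-affine}, the right cosets of $W_j$ divide $X_{j-1}$ into at most $n$ affine subspaces, which we call parts. A membership test in $W_j$ tells whether two points lie in the same part. For each part met so far, we keep the affine hull of its known points. These hulls are disjoint. Hence, for any values given to some of the coordinates, linear algebra yields the exact number of points of $X_{j-1}$ that have these values and lie in no hull. By fixing the coordinates one at a time, we find such a point whenever one exists. It either reveals a new part or increases the dimension of a hull. After at most $n(q+1)$ rounds all parts are known, and $X_j$ is the one contained in $W_j$, if any.
\end{proof}

As in \cite{BE}, we obtain a description of all solutions by linear equations.

\subsection{Regular constituents and arbitrary constraints}

\begin{definition}
The class $\HH$ is \emph{serial} if, in each of its members, every normal subgroup of index at least 3 is prime.
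\end{definition}

The normal subgroups of such a member $H$ form a chain. Indeed, if two of them were incomparable, the quotient by their intersection would have two minimal normal subgroups. The class consisting of $\Z_2$, the non-Abelian simple groups and the groups $\Sym(m)$, $m\geq5$, is serial.

\begin{theorem}\label{thm-serial}
If $\HH$ is serial, then $\gc(\HH)$ can be solved in polynomial time, with no bound on the size of the constraints.
\end{theorem}
\begin{proof}
Let $K_j$ be the kernel of the projection of $G$ onto $H_j$. Call \emph{nodes} the normal subgroups of $G$ that contain some $K_j$. They have index at most $n$, and they can be listed in polynomial time. The nodes containing a given node form a chain, so inclusion makes the nodes into a tree with root $G$. From the leaves upwards, we compute for each node $K$ the set $E_K$ of cosets $Kg$ such that $g_j\in V_j$ whenever $K_j=K$, and such that $Kg$ contains a member of $E_J$ for each child $J$ of $K$. Then $g\in G$ is a solution iff $Kg\in E_K$ for all nodes $K$.

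For the nodes of index at most 2, these conditions are linear equations over $\mathbb{F}_2$ in the exponents of the generators of $G$. If they are inconsistent, there is no solution. Otherwise take an element $g$ that meets them, and treat the other nodes from the root downwards.

Let $K$ be the next node, $K^+$ its parent, and $D$ the intersection of the nodes already treated. None of these nodes is contained in $K$, and $K$ is prime. So $D\not\leq K$ by Lemma~\ref{lem-prime}. As $D\leq K^+$ and $K^+/K$ is a chief factor, $DK=K^+$. The coset $K^+g$ belongs to $E_{K^+}$, so it contains a member of $E_K$. We can therefore multiply $g$ by an element of $D$ so that $Kg\in E_K$, without affecting the nodes already treated. Such an element is found by enumerating the image of $D$ in $G/K$.
\end{proof}

\section{NP-completeness results}\label{sec-npc}

Like the reductions of \cite{BE}, ours mostly start from positive 1-in-3 satisfiability \cite{Schaefer}. The input is a set of clauses of three variables each, and exactly one variable must be true in each clause. The groups that we construct are subgroups of powers of a fixed group. They contain the diagonal, so they are subdirect. They are defined by conditions on boundedly many positions, each of which cuts out a subgroup of bounded index. Generators can thus be computed in polynomial time by Schreier's method.

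\subsection{Constraints with at most 2 elements}

\begin{lemma}\label{lem-hard2}
If $\HH$ is not linearizable, then $\gc(\HH)$ restricted to 2-constraints is NP-hard.
\end{lemma}
\begin{proof}
Fix a subdirect product $W\leq H_1\times\dots\times H_q$ of members of $\HH$, a normal subgroup $N$ of $W$, and $x\in N$ with $x^2\notin N'$. Choose $x$ with as few non-trivial coordinates as possible, and let $V=\prod_j\{1,x_j\}$. Then $V\cap N=\{1,x\}$. For if $y$ were another element of $V\cap N$, then $y$ and $z=y^{-1}x$ would have disjoint supports smaller than that of $x$, giving $x^2=y^2z^2\in N'$.

Take a position $0$, a position for each variable $\alpha$, and a position for each clause $C$. Let $G$ consist of the tuples $(w_\iota)$ of elements of $W$ such that each $n_\iota=w_\iota w_0^{-1}$ lies in $N$ and
\[n_C\equiv\prod_{\alpha\in C}n_\alpha\pmod{N'}\quad\text{for every clause } C.\]
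These conditions define subgroups, because $N/N'$ is Abelian and $N,N'$ are normal in $W$. Require $w_0=1$, $w_\alpha\in V$ and $w_C=x$. This is a 2-constraint on the coordinates in the groups $H_j$.

In a solution, each $w_\alpha$ is $1$ or $x$, and we call $\alpha$ true in the second case. A clause with $\nu$ true variables meets its condition iff $x^{\nu-1}\in N'$. Since $0\leq\nu\leq3$ and $x$ has order at least 3 modulo $N'$, this means that $\nu=1$. Solutions thus correspond to satisfying assignments.
\end{proof}

\subsection{Constraints with 3 elements}

\begin{lemma}\label{lem-hard3}
If $\HH$ is not serial, then $\gc(\HH)$ restricted to 3-constraints is NP-hard.
\end{lemma}
\begin{proof}
Some member of $\HH$ has a quotient $H$ of order at least 3 with an Abelian minimal normal subgroup or with two minimal normal subgroups. An instance over $H$ lifts to an equivalent instance over that member, by taking the full preimage of the group and one preimage of each allowed element. So it suffices to prove hardness for $\{H\}$. If $H$ has an Abelian normal subgroup of exponent greater than 2, Lemma~\ref{lem-hard2} applies.

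If $H$ has an elementary Abelian normal 2-subgroup $N$ of order at least 4, we reduce from graph 3-colouring. Take a position $0$ and a position for each vertex and each edge. Let $G$ consist of the tuples such that each $n_\iota=w_\iota w_0^{-1}$ lies in $N$ and $n_{\{a,b\}}=n_an_b$ for each edge $\{a,b\}$. Require $w_0=1$, and at all other positions allow the three non-trivial elements of a fixed subgroup of $N$ of order 4. The solutions correspond to the proper 3-colourings.

Two cases remain. Either (i) $H$ has a normal, hence central, subgroup $N$ of order 2 and index at least 3, or (ii) $H$ has distinct non-Abelian minimal normal subgroups $M$ and $N$. Choose $z\in N\setminus\{1\}$, and choose $h_1,h_2,h_3$ distinct modulo $N$, taking them in $M$ in case (ii).

For each clause $C$, take positions $(C,0)$ and $(C,\alpha)$ for $\alpha\in C$. Let $G$ consist of the tuples in which the four entries of each clause are congruent modulo $N$ and, whenever $\alpha$ occurs in clauses $C$ and $D$,
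\[\text{(i) }\ w_{C,\alpha}w_{C,0}^{-1}=w_{D,\alpha}w_{D,0}^{-1},\qquad\text{or (ii) }\ w_{C,\alpha}\equiv w_{D,\alpha}\pmod M,\]
according to the case. This is a group; in case (i) we use that $N$ is central. At $(C,0)$ allow $h_1,h_2,h_3$. If $\alpha$ is the $s$th variable of $C$, allow at $(C,\alpha)$ the same three elements with $h_s$ replaced by $zh_s$.

Say that $w_{C,0}=h_s$ selects the $s$th variable of $C$. Then $w_{C,\alpha}$ must be $zh_s$ for the selected variable and $h_s$ for the two others. In both cases, the displayed condition states that $\alpha$ is selected in $C$ iff it is selected in $D$. So a solution exists iff the clauses are satisfiable.
\end{proof}

\subsection{The two dichotomies}

Theorems~\ref{thm-lin} and \ref{thm-serial}, with Lemmas~\ref{lem-hard2} and \ref{lem-hard3}, give the classification for regular constituents.

\begin{theorem}\label{thm-reg}
Let $\HH$ be any class of finite groups and let $k\geq2$. The problem $\gc(\HH)$ restricted to $k$-constraints is polynomial if $k=2$ and $\HH$ is linearizable, or if $k\geq3$ and $\HH$ is serial. It is NP-complete in all other cases.
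\end{theorem}

A class of Abelian groups is linearizable iff its members have exponent at most 2, and serial iff they have order at most 2. Since transitive Abelian groups are regular, the class of elementary Abelian $p$-groups gives the dichotomy of \cite{BE}. For arbitrary actions we obtain the following.

\begin{theorem}\label{thm-comp}
Let $\mathcal K$ be any non-empty class of finite simple groups and let $k\geq2$. The problem \gc\ restricted to $k$-constraints and to groups whose composition factors lie in $\mathcal K$ is polynomial if $k=2$ and $\mathcal K$ contains no cyclic group. It is NP-complete in all other cases.
\end{theorem}
\begin{proof}
The polynomial case is Theorem~\ref{thm-anab}. If $\Z_p\in\mathcal K$, apply Lemma~\ref{lem-hard2} to $\{\Z_{p^2}\}$; the instances are $p$-groups. If $k\geq3$ and $T\in\mathcal K$, apply Lemma~\ref{lem-hard3} to $\{T\times T\}$; the instances are direct powers of $T$.
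\end{proof}

The elementary Abelian $p$-groups are the direct powers of $\Z_p$, so the condition $k=p=2$ of \cite{BE} extends to all simple groups.

\begin{corollary}
Let $T$ be a finite simple group and let $k\geq2$. The problem \gc\ restricted to $k$-constraints and to groups isomorphic to direct powers of $T$ is polynomial if $k=2$ and $|T|$ is even, and NP-complete otherwise.
\end{corollary}
\begin{proof}
For cyclic $T$ this is the dichotomy of \cite{BE}. Otherwise $|T|$ is even by (F1), and we use Theorem~\ref{thm-anab} and the last reduction in the previous proof.
\end{proof}

\section{Conclusion and perspectives}

The tractability of 2-constraints reaches well beyond $\mathbb{F}_2$-vector spaces. It holds in every action of an anabelian group, and in every linearizable class of regular constituents. Both results are optimal for the kind of restriction considered, unless $\mathrm{P}=\mathrm{NP}$. Only the first depends on the classification of finite simple groups.

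The two results do not amount to a classification of all classes of permutation groups. In particular, we have not settled the case of 2-constraints in arbitrary actions of groups whose squares generate an anabelian subgroup. This class contains both the anabelian groups and the elementary Abelian 2-groups. We have also made no attempt to lower the exponent in Theorem~\ref{thm-anab}, and the algorithms have not been implemented. Since Lemma~\ref{lem-reduce} applies to every permutation group, it could be tried as a propagation step in a general solver.

\end{document}
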